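# WHAT THE TAILS OF A KERNEL CAN GAIN IN UNIFORM DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

### Abstract

Yang (1985) obtained uniform convergence rates for symmetric unimodal kernels without assuming compact support. We ask what can be gained when the whole kernel, tails included, is tuned to the sample size and to the density $f$. For every uniformly continuous $f$ on $R^1$ and all large $n$, the best symmetric unimodal kernel has expected uniform error within an absolute constant factor of that of the best uniform kernel. It attains Yang's rate if and only if $f$ satisfies his $\lambda$-condition. The proof rests on a lower bound for the bias whose constant does not depend on the kernel. When $f''$ is bounded and uniformly continuous, we also find the exact almost sure asymptotic error of the best symmetric kernel and of the best symmetric unimodal kernel, even if these depend on the sample. At suitable smooth densities, unimodal kernels beat the Epanechnikov kernel by a factor arbitrarily close to $2^{1/5}$, and symmetric nonnegative kernels that are not unimodal beat it by an arbitrarily large factor.

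## §1. Introduction

Let $X_1,\dots,X_n$ be independent observations with distribution $F$ and uniformly continuous density $f$, and let $F_n$ be their empirical distribution. By a kernel we mean a bounded probability density $K$ on $R^1$. We absorb the bandwidth into the kernel and write
$$\hat f_{n,K}(x)=K*F_n(x)=\frac1n\sum_{i=1}^nK(x-X_i).$$
The supremum norm is denoted by $\|\cdot\|$. We put $B=\|f\|$ and $K_h(x)=K(x/h)/h$. Further, $U_a$ is the uniform density on $[-a,a]$, and $W(x)=\frac34(1-x^2)_+$ is the Epanechnikov kernel.

Yang [1] proved that a $\lambda$-good kernel with a suitable bandwidth gives $\|\hat f_n-f\|=O((\log n/n)^{\lambda/(1+2\lambda)})$ a.s. whenever $f$ satisfies the $\lambda$-condition, $0<\lambda\le2$. Here a $\lambda$-good kernel is symmetric, decreases on $[0,\infty)$ and has a finite moment of order $\lambda$. The $\lambda$-condition says that $\omega(h)\le\text{const.}\,h^\lambda$, where
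$$\omega(h)=\sup_{0<a\le h}\|U_a*f-f\|.$$
His advance was to dispense with compact support, and his method was to slice the kernel into uniform kernels. This raises a question. *Are the kernels so admitted ever better than the uniform kernels they are made of, and by how much?*

For a fixed kernel the uniform error is well understood. Stute [2] found the exact size of its random part; see also [3], [4], [5]. Einmahl and Mason [6] obtained bounds uniform in the bandwidth. Bertin and Rivoirard [7] characterized, in the white noise model, the functions for which a kernel estimate attains a given uniform rate. The bias of a fixed convolution operator is bounded below by the comparison theorems of Shapiro [8] and the strong converse inequalities of Ditzian and Ivanov [9], with constants depending on the operator. Among fixed nonnegative kernels, $W$ is the classical optimum [10]; see [11] for a recent treatment in $L^2$. Kernels whose shape changes with $n$ were studied in $L^2$ by Watson and Leadbetter [12] and in $L^1$ by Devroye [13]. These results do not answer the question, since a kernel that changes with $n$ may act on many scales at once, and the biases of its slices may cancel.

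We compare four classes of kernels:

- $\mathcal S$, all symmetric kernels;
- $\mathcal G$, the symmetric kernels that are nonincreasing on $[0,\infty)$;
- $\mathcal U=\{U_h:h>0\}$ and $\mathcal W=\{W_h:h>0\}$.

The class $\mathcal G$ contains every $\lambda$-good kernel with every bandwidth. Our upper bounds use only kernels having all moments, so a moment condition would change nothing. For a class $\mathcal K$ let
$$R_n(\mathcal K)=\inf_{K\in\mathcal K}E\|\hat f_{n,K}-f\|,\qquad D_n(\mathcal K)=\inf_{K\in\mathcal K}\|\hat f_{n,K}-f\|.$$
In $R_n$ the kernel may depend on $n$ and $f$. In $D_n$ it may depend on the sample as well.

Our first theorem limits the cancellation between slices.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $K\in\mathcal G$, $h>0$, $1\le r\le\infty$ and $g\in L^r$,*
$$\Big(\int_{|y|>h}K(y)\,dy\Big)\sup_{0<a\le h}\|U_a*g-g\|_r\le C\,\|K*g-g\|_r .\tag{1}$$

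**Theorem 2.** *Put $s_n(h)=\sqrt{B\log n/(nh)}$ and $\varepsilon_n=\inf_{h>0}\{\omega(h)+s_n(h)\}$. There is an absolute constant $C$ such that, for every uniformly continuous density $f$ and all $n\ge n_0(f)$,*
$$C^{-1}\varepsilon_n\le R_n(\mathcal G)\le R_n(\mathcal U)\le C\varepsilon_n .$$

In particular, the hypothesis of Yang's theorem cannot be weakened, in the sense of expected error, by any choice of kernels in $\mathcal G$.

**Corollary.** *Let $f$ be uniformly continuous and $0<\lambda\le2$. Then $R_n(\mathcal G)=O((\log n/n)^{\lambda/(1+2\lambda)})$ if and only if $f$ satisfies the $\lambda$-condition.*

For smooth densities the constants can be found exactly. For $\mathcal K=\mathcal S$ or $\mathcal G$, define
$$\Phi_{\mathcal K}(f)=\inf_{\tau>0,\ c\ge0,\ L\in\mathcal K}\ \sup_x\left\{\Big|\frac{\tau^2}{10}f''(x)+c\,\big(L*f-f\big)(x)\Big|+\frac15\sqrt{\frac{6f(x)}\tau}\right\}.\tag{2}$$
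Define $\Phi_{\mathcal W}(f)$ by the same formula with $c=0$. Thus $\Phi_{\mathcal S}\le\Phi_{\mathcal G}\le\Phi_{\mathcal W}$.

**Theorem 3.** *Suppose that $f''$ is bounded and uniformly continuous. For $\mathcal K=\mathcal S,\mathcal G,\mathcal W$ we have $0<\Phi_{\mathcal K}(f)<\infty$ and*
$$\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{2/5}D_n(\mathcal K)=\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{2/5}R_n(\mathcal K)=\Phi_{\mathcal K}(f)\quad\text{a.s.}$$

The limit is approached by the kernels
$$K_n=(1-ch^2)\,W_{\tau h}+ch^2L,\qquad h=(\log n/n)^{1/5}.\tag{3}$$
Such a kernel is an Epanechnikov kernel with a light tail that does not shrink. The tail is invisible in the variance, but it adds a jump term to the diffusion operator that governs the bias. The last theorem measures its effect.

**Theorem 4.** *With suprema taken over the densities of Theorem 3,*
$$2^{1/5}\le\sup_f\frac{\Phi_{\mathcal W}(f)}{\Phi_{\mathcal G}(f)}<\infty,\qquad\sup_f\frac{\Phi_{\mathcal G}(f)}{\Phi_{\mathcal S}(f)}=\infty .$$
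*Both statements remain true for positive densities in the Schwartz class. If $f$ and $|f''|$ attain their maxima at a common point, as for a normal density, the three constants coincide.*

So the Epanechnikov kernel is not optimal for uniform error, even among $\lambda$-good kernels that vary with $n$. A factor $2^{1/5}$ in the error corresponds to a factor $\sqrt2$ in the sample size. Monotonicity, which in [1] is a device of the proof, is what keeps the gain bounded.

Theorems 1–4 are proved in sections 2–5, respectively.

## §2. The Proof of Theorem 1

Throughout, $C$ denotes absolute constants, and $\asymp$ means equality up to absolute constant factors. Slicing $K\in\mathcal G$ horizontally, as in [1], gives Khinchin's representation
$$K=\int_0^\infty U_a\,d\mu(a)\quad\text{a.e.},$$
where $\mu$ is a probability measure on $(0,\infty)$. Hence
$$\Psi(t):=1-\widehat K(t)=\int\Big(1-\frac{\sin at}{at}\Big)d\mu(a).$$

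**Lemma 1.** *For each $T>0$ there is a signed measure $\gamma$, of total variation at most $CT^2/\Psi(T)$, such that $\hat\gamma(t)\Psi(t)=t^2$ for $|t|\le T$.*

*Proof.* For $t>0$ let $q(t)=(t-\sin t)/t^3$. Then
$$-q'(t)=\frac{t(2+\cos t)-3\sin t}{t^4}.$$
The numerator is positive, because $t-3\sin t/(2+\cos t)$ vanishes at $0$ and has derivative $(1-\cos t)^2/(2+\cos t)^2$. It is asymptotic to $t^5/60$ at $0$, and it lies between $t-3$ and $3t+3$. Consequently
$$q(t)\asymp\frac1{1+t^2},\qquad -q'(t)\asymp\frac t{(1+t^2)^2}.\tag{4}$$

Put $M(t)=t^2/\Psi(t)$. Then
$$\frac1{M(t)}=\int a^2q(at)\,d\mu(a),\qquad M'(t)=M(t)^2\int a^3|q'(at)|\,d\mu(a).$$
Differentiation under the integral is allowed since $a^3|q'(at)|\le Ct^{-3}$. Thus $M$ is increasing, and (4) shows that
$$M'(t)\asymp M'(t')\quad\text{whenever }t\le t'\le2t.\tag{5}$$

For $j\ge1$ let $T_j=2^{-j}T$, $\Delta_j=M(2T_j)-M(T_j)$ and
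$$m_j(t)=\int_{|t|}^\infty M'(u)\,I_{[T_j,2T_j]}(u)\,du .$$
The function $m_j$ is supported in $[-2T_j,2T_j]$ and is bounded by $\Delta_j$. By (5), $|m_j'|\le C\Delta_j/T_j$. By the Carlson–Beurling inequality, $m_j$ is the Fourier transform of a function $k_j$ with
$$\|k_j\|_1\le C\big(\|m_j\|_2\|m_j'\|_2\big)^{1/2}\le C\Delta_j .$$
Finally, $\sum_j\Delta_j\le M(T)$, and $M(t)=M(T)-\sum_jm_j(t)$ for $0<|t|\le T$. So we may take $\gamma=M(T)\delta_0-\sum_jk_j$. ∎

The dyadic summation used here is the familiar one from the integrability theory of trigonometric series; compare Fomin [14]. The point is that (5) holds uniformly in $\mu$.

We now prove Theorem 1. Let $\alpha=\mu[h,\infty)$. Since $\alpha\ge\int_{|y|>h}K$, it suffices to prove (1) with $\alpha$ as its first factor, and we may assume $\alpha>0$.

Fix a Schwartz function $V$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $A=1+4\int|yV(y)|\,dy$ and $b=h/A$, and split
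$$g=g_0+g_1,\qquad g_0=V_b*g .$$

*Low frequencies.* Apply Lemma 1 with $T=2/b$. For $a\ge h$ we have $aT\ge2$, so $\Psi(T)\ge\alpha/2$. Comparison of Fourier transforms gives $V_b''=\gamma*(K*V_b-V_b)$. Therefore
$$\|g_0''\|_r\le C\alpha^{-1}h^{-2}\|K*g-g\|_r .\tag{6}$$

*High frequencies.* We have $V_{2b}*g_1=0$. Also
$$\|U_a-U_a(\cdot-y)\|_1\le|y|/a.\tag{7}$$
Thus, for $a\ge h$,
$$\|U_a-U_a*V_{2b}\|_1\le\frac{2b}a\int|yV(y)|\,dy\le\frac12,$$
and so $\|U_a*g_1\|_r\le\frac12\|g_1\|_r$. For $a<h$ we use $\|U_a*g_1\|_r\le\|g_1\|_r$. Integration against $\mu$ yields $\|K*g_1\|_r\le(1-\alpha/2)\|g_1\|_r$. Hence
$$\frac\alpha2\|g_1\|_r\le\|K*g_1-g_1\|_r\le(1+\|V\|_1)\|K*g-g\|_r .\tag{8}$$

For $a\le h$, Taylor's formula gives
$$\|U_a*g-g\|_r\le\frac{h^2}6\|g_0''\|_r+2\|g_1\|_r .$$
Together with (6) and (8), this proves Theorem 1. ∎

## §3. The Proof of Theorem 2

Write $\nu_n=F_n-F$. Since $f$ is uniformly continuous and integrable, it tends to $0$ at infinity. The next two lemmas are known.

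**Lemma 2.** *For $n\ge2$, with probability at least $1-n^{-3}$, all intervals $I$ satisfy*
$$|\nu_n(I)|\le C\Big(\sqrt{F(I)\log n/n}+\log n/n\Big).\tag{9}$$
*If $nhB\ge\log n$, then $\|U_h*\nu_n\|\le C_0s_n(h)$ on this event, and $E\|U_h*\nu_n\|\le C_0s_n(h)$. Here $C_0\ge1$ is an absolute constant.*

*Proof.* Apply Bernstein's inequality to the at most $(n+1)^2$ intervals whose endpoints are quantiles of orders $i/n$. Every interval lies between two such intervals, the smaller possibly empty, whose probabilities differ by at most $2/n$. This proves (9). For the remaining claims use $F(I)\le B|I|$, and use $\|U_h*\nu_n\|\le1/(2h)$ on the exceptional event. ∎

**Lemma 3 (law of the logarithm).** *Let $Q$ be a continuous kernel of bounded variation with compact support. Let $J$ be a nondegenerate compact interval on a neighbourhood of which $f>0$. Suppose that $h_n\downarrow0$, $nh_n\uparrow\infty$, $nh_n/\log n\to\infty$ and $\log(1/h_n)/\log\log n\to\infty$. Then, for either sign,*
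$$\lim_{n\to\infty}\sqrt{\frac{nh_n}{2\log(1/h_n)}}\ \sup_{x\in J}\ \pm\,Q_{h_n}*\nu_n(x)=\|Q\|_2\max_J\sqrt f\quad\text{a.s.}$$

*Proof.* See [2], and [3], [4] for the version with signs. ∎

**Lemma 4.** *There is $c_f>0$ such that every $K\in\mathcal S$ satisfies*
$$c_f\int\min(1,y^2)K(y)\,dy\le\min\Big\{\|K*f-f\|,\ \|\hat f_{n,K}-f\|+\sup_x|F_n(x)-F(x)|\Big\}.$$

*Proof.* Let $g$ be the convolution of $f(-x)$ with the standard normal density, and let $G=g*f$. Then $\widehat G(t)=|\widehat f(t)|^2e^{-t^2/2}$ is nonnegative, and it is positive near $0$. So
$$G(0)-G(y)=\frac1{2\pi}\int(1-\cos ty)\,\widehat G(t)\,dt\ge c_f\min(1,y^2).$$
The left side of the lemma is therefore at most $|g*(K*f-f)(0)|$. This is at most $\|K*f-f\|$, and also at most $\|\hat f_{n,K}-f\|+\|g*\nu_n\|$. Since $\|g'\|_1\le1$, we have $\|g*\nu_n\|\le\sup|F_n-F|$. ∎

We now prove Theorem 2. The function $\omega$ is continuous and nondecreasing, and $\omega(0+)=0$. By Lemma 4, $\omega(h)\ge c_fh^2/3$ for $h\le1$. Hence there is a unique $h_*=h_*(n)$ with $\omega(h_*)=s_n(h_*)$, and
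$$s_n(h_*)\le\varepsilon_n\le2s_n(h_*).$$
For $n\ge3$ the sequence $h_*$ decreases, and $h_*=O((\log n/n)^{1/5})$. Moreover $nh_*/\log n=B/\omega(h_*)^2$ is nondecreasing and tends to infinity. Thus Lemmas 2 and 3 apply to any constant multiple of $h_*$. Taking $K=U_{h_*}$ gives the upper bound.

For the lower bound, let $K\in\mathcal G$ and $R=E\|\hat f_{n,K}-f\|$. By Jensen's inequality and the triangle inequality,
$$\|K*f-f\|\le R,\qquad E\|K*\nu_n\|\le2R .\tag{10}$$
Put $\theta=1/(32C_0)$. If $\int_{|y|>h_*}K\ge\theta$, then Theorem 1 gives $R\ge\theta\,\omega(h_*)/C$, as required.

Suppose instead that $\int_{|y|>h_*}K<\theta$, and put $a=16C_0h_*$. By (7),
$$\|U_a*K-U_a\|_1\le2\theta+h_*/a=1/(8C_0).$$
Apply Lemma 3 near a maximum point of $f$, with $Q=U_1*U_1$. We have $\|Q\|_2^2=1/3$, and $\log(1/a)\ge\frac16\log n$ for large $n$. By Fatou's lemma, $E\|U_a*U_a*\nu_n\|\ge s_n(a)/4$ for $n\ge n_0(f)$. Therefore
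$$\begin{aligned}E\|K*\nu_n\|&\ge E\|U_a*U_a*K*\nu_n\|\\&\ge E\|U_a*U_a*\nu_n\|-\frac1{8C_0}E\|U_a*\nu_n\|\ \ge\ \frac{s_n(a)}8=\frac{s_n(h_*)}{32\sqrt{C_0}}.\end{aligned}$$
In view of (10), Theorem 2 is proved. ∎

*Proof of the Corollary.* Let $h_n=(\log n/n)^{1/(1+2\lambda)}$, so that $s_n(h_n)=\sqrt B\,h_n^\lambda$. The $\lambda$-condition gives $\varepsilon_n=O(h_n^\lambda)$.

Conversely, suppose that $\varepsilon_n=O(h_n^\lambda)$. Then $s_n(h_*)=O(h_n^\lambda)$, so $h_*\ge ch_n$ for some $c>0$. Hence $\omega(ch_n)\le\omega(h_*)=O(h_n^\lambda)$. Since $h_{n+1}/h_n\to1$ and $\omega$ is monotone and bounded, the $\lambda$-condition follows. ∎

## §4. The Proof of Theorem 3

In this section $h=(\log n/n)^{1/5}$. Thus $\log n/(nh)=h^4$ and $\log(1/h)\sim\frac15\log n$. We use $\int x^2W=1/5$ and $\|W\|_2^2=3/5$. Write $\Phi=\Phi_{\mathcal K}(f)$, and let $b$ denote the function inside the absolute value in (2).

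Clearly $\Phi<\infty$. With $g$ and $G$ as in Lemma 4,
$$g*b(0)=\frac{\tau^2}{10}G''(0)+c\,(L*G-G)(0)\le\frac{\tau^2}{10}G''(0)<0 .$$
So the supremum in (2) is at least the larger of $\tau^2|G''(0)|/10$ and $\frac15\sqrt{6B/\tau}$. This shows that $\Phi>0$.

**The upper bound.** Fix $\tau$, $c$ and $L$. The map $L\mapsto L*f$ is continuous from $L^1$ to $L^\infty$, so we may take $L$ to be a step function with compact support. The kernels (3) belong to $\mathcal K$ for large $n$, and $h^{-2}(K_n*f-f)\to b$ uniformly. Also $\|L*\nu_n\|\to0$ a.s. It remains to bound $W_{\tau h}*\nu_n$.

Let $\eta>0$. Cover the compact set $\{f\ge\eta\}$ by finitely many compact intervals $J$, such that $f>0$ near $J$ and $\sqrt f$ oscillates by at most $\eta$ on $J$. By Lemma 3, almost surely and uniformly on these intervals,
$$h^{-2}|W_{\tau h}*\nu_n(x)|\le\tfrac15\sqrt{6/\tau}\,\big(\sqrt{f(x)}+\eta\big)+o(1).$$
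On the set $\{f<\eta\}$ we use (9) and the representation $W=\int_0^1U_a\,3a^2da$. They give the bound $C\sqrt{\eta/\tau}+o(1)$ for the same quantity.

Letting $\eta\to0$, we find that $\limsup h^{-2}\|\hat f_{n,K_n}-f\|$ is a.s. at most the supremum in (2). The same bound holds for the expectations, by bounded convergence. Indeed, the error is $O(h^2)$ on the event (9), and it is $O(1/h)$ on the complement, which has probability at most $n^{-3}$. Taking the infimum over $\tau,c,L$ gives the upper bounds for $D_n$ and $R_n$.

**The lower bound.** We work on the event of probability one on which the following hold.

- Inequality (9) holds for all large $n$.
- Lemma 3 holds, with bandwidth $h$, for every admissible $J$ with rational endpoints and every $Q=U_\epsilon*S$. Here $\epsilon>0$ is rational, and $S$ is a compactly supported step density with rational breakpoints and values.

Let $K_n\in\mathcal K$ be arbitrary, and put $e_n=\hat f_{n,K_n}-f$. Suppose that $h^{-2}\|e_n\|\to\Lambda<\infty$ along a subsequence. We shall show that $\Lambda\ge\Phi$. This proves the lower bound for $D_n$, and Fatou's lemma then gives it for $R_n$. We pass to further subsequences without changing notation.

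*Step 1. The bias.* By Lemma 4 and (9), there is a constant $C_1$ such that
$$\int\min(1,y^2)K_n(y)\,dy\le C_1h^2 .\tag{11}$$
Fix $\delta\in(0,1)$ and write $K_n=P_n+c_nh^2L_n$, where $L_n$ is a kernel and
$$c_nh^2L_n=\begin{cases}K_n\,I_{\{|y|>\delta\}}&\text{if }\mathcal K=\mathcal S\text{ or }\mathcal W,\\ \min(K_n,K_n(\delta))&\text{if }\mathcal K=\mathcal G.\end{cases}$$
The function $P_n$ is nonnegative, symmetric and supported in $[-\delta,\delta]$. For $\mathcal K=\mathcal S$ or $\mathcal G$ we have $L_n\in\mathcal K$. For $\mathcal K=\mathcal W$, (11) forces $c_n=0$ for large $n$. In all cases
$$c_nh^2\le2\int_{|y|>\delta/2}K_n,\qquad\text{so that}\qquad c_n\le8C_1/\delta^2 .$$

Put $\sigma_n^2=h^{-2}\int y^2P_n\le C_1$ and
$$b_n=\tfrac12\sigma_n^2f''+c_n(L_n*f-f).$$
The functions $b_n$ are uniformly equicontinuous. If $w$ is the modulus of continuity of $f''$, Taylor's formula gives
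$$\|h^{-2}(K_n*f-f)-b_n\|\le C_1w(\delta).\tag{12}$$

*Step 2. The random part.* Let $K_n^0(u)=hK_n(hu)$. The mass of $P_n$ tends to one. So we may assume that $\sigma_n\to\sigma$ and that $K_n^0$ converges weakly to a probability measure $\pi$ with $\int u^2d\pi\le\sigma^2$.

Fix a rational $\epsilon>0$, and define $\tau$ by $\tau^2/5=\sigma^2+\epsilon^2$. The density $q=U_\epsilon*U_\epsilon*\pi$ has second moment at most $\tau^2/5$. Hence
$$\int qW_\tau\ge\frac3{4\tau}\Big(1-\frac15\Big)=\frac3{5\tau}=\|W_\tau\|_2^2 .$$
The Cauchy–Schwarz inequality then gives Epanechnikov's bound $\|q\|_2^2\ge3/(5\tau)$.

Given $\eta>0$, choose a step density $S$ as above with $\|S-U_\epsilon*\pi\|_1\le\eta$, and put $Q=U_\epsilon*S$. Then
$$\|Q\|_2\ge\sqrt{3/(5\tau)}-\eta/\sqrt{2\epsilon}.\tag{13}$$
By Scheffé's theorem, $U_\epsilon*K_n^0\to U_\epsilon*\pi$ in $L^1$. Thus Lemma 2 gives
$$\begin{aligned}\|U_{\epsilon h}*U_{\epsilon h}*K_n*\nu_n-Q_h*\nu_n\|&\le\|U_\epsilon*K_n^0-S\|_1\,\|U_{\epsilon h}*\nu_n\|\\&\le(\eta+o(1))\,C_0\sqrt{B/\epsilon}\ h^2 .\end{aligned}$$
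Convolution with a probability density does not increase $\|e_n\|$. So (12) and the equicontinuity of $b_n$ yield
$$h^{-2}\|e_n\|\ge\|b_n+h^{-2}Q_h*\nu_n\|-C_1w(\delta)-C_0\eta\sqrt{B/\epsilon}-o(1).\tag{14}$$

*Step 3. A point where both parts are large.* Apply definition (2) to the triple $(\tau,c_n,L_n)$. For large $n$ there are points $x_n$, not depending on $\eta$, such that
$$|b_n(x_n)|+\tfrac15\sqrt{6f(x_n)/\tau}\ \ge\ \Phi-\epsilon-\epsilon^2\|f''\| .\tag{15}$$
We may assume that $b_n(x_n)$ has a constant sign, and that one of the following two cases occurs.

(i) $x_n\to x_\infty$ and $f(x_\infty)>0$. Choose a rational interval $J$ with $x_\infty$ in its interior, so small that $f>0$ near $J$ and every $b_n$ oscillates by at most $\eta$ on $J$. Apply Lemma 3 with the sign of $b_n(x_n)$. It gives
$$\|b_n+h^{-2}Q_h*\nu_n\|\ge|b_n(x_n)|-\eta+\sqrt{2f(x_\infty)/5}\ \|Q\|_2-o(1).$$
Combine this with (13)–(15) and let $\eta\to0$. We obtain
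$$\Lambda\ge\Phi-\epsilon-\epsilon^2\|f''\|-C_1w(\delta).\tag{16}$$

(ii) $f(x_n)\to0$. For fixed $a>0$ we have $\|U_a*K_n*\nu_n\|\le\|U_a*\nu_n\|=o(h^2)$. So (12) gives
$$h^{-2}\|e_n\|\ge|U_a*b_n(x_n)|-C_1w(\delta)-o(1).$$
Let $n\to\infty$ and then $a\to0$. By equicontinuity and (15), we again obtain (16).

Finally, $\Lambda$ and $C_1$ do not depend on $\epsilon$ or $\delta$. Letting both tend to zero in (16) completes the proof. ∎

## §5. The Proof of Theorem 4

By scaling, there is an absolute constant $\kappa$ such that
$$\inf_{\tau>0}\Big\{\frac{\tau^2u}{10}+\frac15\sqrt{\frac{6v}\tau}\Big\}=\kappa\,u^{1/5}v^{2/5}\qquad(u,v\ge0).$$
Hence, for every point $x$, every $c\ge0$ and every $L\in\mathcal K$, where $\mathcal K=\mathcal S$ or $\mathcal G$,
$$\Phi_{\mathcal W}(f)\ge\kappa|f''(x)|^{1/5}f(x)^{2/5},\qquad\Phi_{\mathcal K}(f)\le\kappa\,\|f''+c(L*f-f)\|^{1/5}B^{2/5}.\tag{17}$$
Similarly, $\Phi_{\mathcal W}(f)\le\kappa\|f''\|^{1/5}B^{2/5}$.

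We have $\omega(h)\sim h^2\|f''\|/6$ as $h\to0$. So $\varepsilon_n\asymp\|f''\|^{1/5}B^{2/5}(\log n/n)^{2/5}$ for large $n$. Theorems 2 and 3 now give
$$\Phi_{\mathcal W}(f)\le C\,\Phi_{\mathcal G}(f).\tag{18}$$

Suppose that $f$ and $|f''|$ are both maximal at $x_0$. Then $f''(x_0)=-\|f''\|$ and $(L*f-f)(x_0)\le0$. Evaluating (2) at $x_0$ gives
$$\Phi_{\mathcal S}\ge\kappa\|f''\|^{1/5}B^{2/5}\ge\Phi_{\mathcal W},$$
so the three constants coincide.

The two lower bounds come from the following lemma.

**Lemma 5.** *Let $\mathcal K=\mathcal S$ or $\mathcal G$, let $L\in\mathcal K$ have compact support, and let $c\ge0$. Let $p$ be smooth, periodic and nonconstant. Then, over positive Schwartz densities,*
$$\sup_f\frac{\Phi_{\mathcal W}(f)}{\Phi_{\mathcal K}(f)}\ge\left(\frac{\|p''\|}{\|p''+c(L*p-p)\|}\right)^{1/5}.$$

*Proof.* Let $0<\eta<1/\|p\|$, and take $f(x)=Z^{-1}e^{-x^2/T^2}(1+\eta p(x))$, where $Z$ is the normalizing constant. As $T\to\infty$, uniformly in $x$,
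$$Zf''=\eta e^{-x^2/T^2}p''+O(1/T),\qquad Z(L*f-f)=\eta e^{-x^2/T^2}(L*p-p)+O(1/T).$$
Use (17) at a fixed point $x$ with $|p''(x)|=\|p''\|$. The factor $Z$ cancels in the ratio. Let $T\to\infty$ and then $\eta\to0$. ∎

**A unimodal tail.** Let $v$ be a smooth function of period $1$ and mean zero, with $|v|\le1$, $v(0)=1$, and $v=-1$ for $\delta\le|x|\le1/5$. Put
$$\rho(x)=\tfrac12\sqrt c\,e^{-\sqrt c|x|},\qquad p=-\rho*v/c,\qquad L=U_{1/2}.$$
Then $L*p=0$ and $p''=v-\rho*v$. Therefore $p''+c(L*p-p)=v$, which has norm $1$. On the other hand, $p''(0)=1-\rho*v(0)$ is as close to $2$ as we wish if $c$ is large and then $\delta$ is small. Lemma 5 gives $\sup\Phi_{\mathcal W}/\Phi_{\mathcal G}\ge2^{1/5}$.

**A tail with two bumps.** In the plane, a pure second derivative is not controlled by the Laplacian in the supremum norm (de Leeuw and Mirkil [15]). We transfer the standard example to the line. For $0<\eta<1$ let
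$$H(x_1,x_2)=\chi(x_1,x_2)\,(x_1^2-x_2^2)\log(x_1^2+x_2^2+\eta),$$
where $\chi$ is a fixed smooth function supported in the unit disc and equal to $1$ near the origin. Extend $H$ with period $2\pi$ in each variable. Where $\chi=1$, writing $r^2=x_1^2+x_2^2$,
$$\Delta H=(x_1^2-x_2^2)\Big(\frac{4\eta}{(r^2+\eta)^2}+\frac8{r^2+\eta}\Big).$$
Thus $\|\Delta H\|\le C$ uniformly in $\eta$, whereas $\partial_2^2H(0,0)=2\log(1/\eta)$.

For a large integer $N$ put
$$p(x)=H(x,Nx),\qquad y=2\pi/N,\qquad c=2N^2/y^2,\qquad L^0=\tfrac12(\delta_y+\delta_{-y}).$$
Differentiation acts mainly on the second variable of $H$. A shift by $y$ acts only on the first, since $p(x\pm y)=H(x\pm y,Nx)$. For fixed $\eta$, uniformly in $x$,
$$\begin{aligned}p''(x)&=N^2\big(\partial_2^2H(x,Nx)+O(1/N)\big),\\ c\,(L^0*p-p)(x)&=N^2\big(\partial_1^2H(x,Nx)+O(1/N)\big).\end{aligned}$$
So for large $N$ we have
$$\|p''+c(L^0*p-p)\|\le(C+1)N^2,\qquad\|p''\|\ge N^2\log(1/\eta).$$
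Replace $L^0$ by $L=L^0*U_a\in\mathcal S$, with $a$ so small that the first bound increases by at most $N^2$. Since $\eta$ is arbitrary, Lemma 5 gives $\sup\Phi_{\mathcal W}/\Phi_{\mathcal S}=\infty$. By (18), also $\sup\Phi_{\mathcal G}/\Phi_{\mathcal S}=\infty$. This completes the proof. ∎

**Remarks.**

1. The gain is due to the tails alone. If the supports of the symmetric kernels $K_n$ shrink to the origin, then $c_n=0$ for large $n$ in Step 1 of §4, and that proof gives $\Lambda\ge\Phi_{\mathcal W}(f)$.

2. Monotonicity enters the proof of Theorem 2 only through Theorem 1. Hence Theorems 3 and 4 show that (1), with $r=\infty$, holds on $\mathcal S$ with no absolute constant.

3. A tail of the form (3) cannot reduce the limiting bias in $L^2$, because $t^2+c(1-\widehat L(t))\ge t^2$. For $1<r<\infty$, Bañuelos and Bogdan [16] bound ratios of symmetric Lévy symbols on $L^r$ uniformly in the Lévy measure. Lemma 1 is a bound of this kind at $r=\infty$ for unimodal measures, and the last example shows that no such bound holds for all symmetric measures.

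4. We have not determined the best constant in (1), nor the exact value of $\sup\Phi_{\mathcal W}/\Phi_{\mathcal G}$. Theorem 2 concerns kernels that do not depend on the sample. Dependence on the sample is covered only under the smoothness assumption of Theorem 3.
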